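# The Limits of Horn Approximation for Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Haga, Lutz, Sabellek, and Wolter approximate an ontology-mediated query by replacing its ontology with all of its consequences in a Horn language. For $\mathcal{ALCI}$, this lowers the data complexity from coNP to PTime, and they ask about more expressive description logics. We show that there are fixed queries whose exact evaluation is in coNP and whose approximation is undecidable. This happens in $\mathcal{ALCF}$ with TGDs as the target language, in $\mathcal{SHI}$ with Horn description logics as the target, and in $\mathcal{ALCI}$ itself if the target lacks the universal role.

For atomic queries, we determine the data complexity in the presence of functional roles and of number restrictions, for the targets $\mathcal{ELI}^u_\bot$ and TGDs with bodies of treewidth $(\ell,k)$, $k\ge3$. Each case is in PTime, ExpTime-complete, or undecidable. Assuming PTime $\neq$ NP, we also determine in which of these cases a sound polynomial time algorithm can find at least the approximate answers. Finally, we prove their conjecture that database relaxing approximation is 2ExpTime-hard in combined complexity for $\mathcal{ALC}$, already for conjunctive queries.

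## 1 Introduction

Evaluating an ontology-mediated query (OMQ) is coNP-complete in data complexity for the description logics (DLs) between $\mathcal{ALC}$ and $\mathcal{SHIQ}$ (Glimm et al. 2008). Systems for large data therefore often compute only some of the answers. A principled way to choose these goes back to Selman and Kautz (1996): replace the ontology by everything that it implies in a Horn language.

Haga, Lutz, Sabellek, and Wolter (2021), cited below as HLSW, develop this idea into *ontology relaxing approximation*. It guarantees that no implied ontology in the target language yields an answer that the approximation misses. Although there are infinitely many such ontologies, HLSW obtain PTime data complexity for $\mathcal{ALCI}$. Their targets are $\mathcal{ELI}^u_\bot$, which we call the *tree level*, and frontier-one tuple-generating dependencies (TGDs) with bodies of treewidth $(\ell,k)$, which we call *level* $(\ell,k)$.

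OWL ontologies also use role hierarchies, transitive roles, and functional roles, and HLSW close by asking about these features. None of them raises the data complexity of exact evaluation, so one might expect a routine extension. We show that the approach breaks down, and we locate where. In all our lower bounds on data complexity, the OMQ is fixed.

In Section 3, the target is a Horn DL. HLSW include the universal role $u$ in their target and set aside the case without it as apparently more difficult. We prove that this case is undecidable for $\mathcal{ALCI}$ and conjunctive queries (CQs), for every target between $\mathcal{ELI}$ and Horn-$\mathcal{SHIQ}$. For $\mathcal{SHI}$, with targets that retain the role axioms, undecidability persists in the presence of $u$.

Sections 4 and 5 classify the DLs with counting, for atomic queries (AQs). With functional roles, the tree level stays in PTime, the levels $(1,k)$ with $k\ge3$ are undecidable, and the levels with $\ell\ge2$ are ExpTime-complete. With qualified number restrictions, the tree level is ExpTime-complete and all levels with $k\ge3$ are undecidable. The cause is that counting can fold a tree-like rule body into a structure that is far from tree-like.

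An approximation may be hard only because it has to miss exactly the right answers. In Section 6, we therefore admit any sound algorithm that finds *at least* the approximate answers. For AQs, polynomial time then suffices at the tree level up to $\mathcal{ALCQI}$. The task is coNP-hard for $\mathcal{ALCF}$ as soon as rule bodies may contain triangles, and at the tree level if a nominal is added.

Section 7 treats *database relaxing* approximation in $(\mathcal{ALC},\mathrm{CQ})$. We prove 2ExpTime-completeness in combined complexity for trees and for every bounded treewidth. This settles Conjecture 1 of HLSW and closes their gap between ExpSpace and 2ExpTime.

**Related work.** Approximate query answering for OWL is implemented by Pan and Thomas (2007) and Zhou et al. (2015). Infinite Horn approximations are studied by Bötcher, Lutz, and Wolter (2019) and Haga et al. (2020). Lutz and Wolter (2017) study unravelings with functional roles and prove that tractability of an $\mathcal{ALCF}$-ontology is undecidable. Amarilli and Benedikt (2015) obtain undecidability from counting combined with existential rules. Products of models underlie the undecidability results of Botoeva et al. (2019) and Funk et al. (2019). These results concern other reasoning problems than approximation.

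Our strategies come from existential pebble games (Kolaitis and Vardi 1995; Feder and Vardi 1998). These games are ExpTime-complete if the number of pebbles is part of the input (Kolaitis and Panttaja 2003), whereas it is fixed here. The channels of Section 4 use the movable parity defects of Cai, Fürer, and Immerman (1992).

## 2 Preliminaries

**Description Logics.** We follow the notation of HLSW. A role is a role name $r$ or an inverse $r^-$, and $r^-(a,b)$ stands for $r(b,a)$. $\mathcal{ALCIF}$ extends $\mathcal{ALCI}$ with assertions $\mathrm{func}(r)$. $\mathcal{ALCQI}$ extends it with concepts $(\le n\,r.C)$, written $(\le n\,r)$ if $C=\top$. $\mathcal{ALCF}$ and $\mathcal{ALCQ}$ are the versions without inverses. $\mathcal{SHI}$ and $\mathcal{SHIQ}$ add role inclusions and transitivity assertions to $\mathcal{ALCI}$ and $\mathcal{ALCQI}$ in the usual way. For Horn-$\mathcal{SHIQ}$, see Hustadt, Motik, and Sattler (2005).

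A database $\mathcal D$ is a finite set of facts, and $\mathcal D|_S$ is its restriction to the constants in $S$. Constants denote themselves. An *edge at* $b$ is a triple $(b,r,c)$ with $r(b,c)\in\mathcal D$, where $r$ may be an inverse. Its *reverse* is $(c,r^-,b)$. The *reduced unraveling* at $a$ is the tree of all paths from $a$ in which no edge is followed by its reverse.

**Approximation.** Let $Q=(\mathcal O,\Sigma,q)$ be an OMQ and $\mathcal L$ a set of sentences. The *$\mathcal L$-approximate answers* to $Q$ on a $\Sigma$-database $\mathcal D$ are the answers to some $(\mathcal O',\Sigma,q)$, where $\mathcal O'\subseteq\mathcal L$ is finite and $\mathcal O\models\mathcal O'$.

At the *tree level*, $\mathcal L=\mathcal{ELI}^u_\bot$. At *level* $(\ell,k)$, where $1\le\ell<k$, $\mathcal L$ consists of the frontier-one TGDs whose body has *treewidth* $(\ell,k)$. This means that it has a tree decomposition with bags of size at most $k$ and overlaps of size at most $\ell$. Heads may be $\bot$. HLSW also bound the treewidth of heads, which by Lemma 1 is immaterial for AQs. At every level, the approximate answers are recursively enumerable (RE).

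Sections 3 to 6 concern data complexity. Upper bounds hold for every fixed OMQ in the language and lower bounds for some fixed OMQ.

**Strategies.** An *$(\ell,k)$-strategy* from $\mathcal D$ to an interpretation $\mathcal I$ is a nonempty set $\mathcal H$ of homomorphisms $\mathcal D|_S\to\mathcal I$ with domains $S$ of size at most $k$. It must be closed under restrictions, and every member with a domain of size at most $\ell$ must extend within $\mathcal H$ to every larger domain of size at most $k$.

A *simulation* relates every constant of $\mathcal D$ to at least one element of $\mathcal I$ and preserves concept names. Moreover, if it relates $b$ to $d$ and $(b,r,c)$ is an edge, then it relates $c$ to an $r$-successor of $d$.

**Lemma 1.** *Let $Q=(\mathcal O,\Sigma,A(x))$, with $\mathcal O$ a first-order ontology that may use equality. Then $a$ is not an approximate answer at level $(\ell,k)$ iff some $(\ell,k)$-strategy from $\mathcal D$ to a model $\mathcal I$ of $\mathcal O$ contains a map $a\mapsto d$ with $d\notin A^{\mathcal I}$. The same holds for the tree level and simulations.*

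*Proof.* Let $\mathcal U$ be the $(\ell,k)$-unraveling or the tree unraveling of $\mathcal D$, as defined by HLSW, and let $a'$ be a copy of $a$. For every set $\mathcal O'$ of sentences of the corresponding level, $\mathcal D,\mathcal O'\models A(a)$ iff $\mathcal U,\mathcal O'\models A(a')$ (HLSW, Appendices A.2 and C). So if $a$ is an approximate answer, every homomorphism from $\mathcal U$ to a model of $\mathcal O$ sends $a'$ into $A$.

Conversely, if every such homomorphism does, then by compactness this is true of a finite part of $\mathcal U$. That part is the body of an implied rule with head $A(x)$, which applies to $a$.

Finally, the restrictions of a homomorphism to the subsets of bags of $\mathcal U$ form a strategy, and a strategy yields a homomorphism bag by bag. Simulations are treated in the same way. ∎

We call $\mathcal D$ *consistent* at a level if it has a strategy, or a simulation, into a model of $\mathcal O$. In our lower bounds for AQs, $A$ occurs in neither $\mathcal O$ nor $\Sigma$. Then $a$ is an approximate answer iff $\mathcal D$ is inconsistent.

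One might hope to avoid these bounds by keeping functionality assertions in the target. The next lemma excludes this, even for equality-generating dependencies (EGDs). Call $\mathcal H$ *projecting* if there is a homomorphism $\pi$ from the $\Sigma$-reduct of $\mathcal I$ to $\mathcal D$ such that $\pi\circ h$ is the identity for all $h\in\mathcal H$.

Suppose that all symbols of $\mathcal O$ outside $\Sigma$ are concept names. Obtain $\mathcal O^*$ by replacing each such $X$ with $X'\sqcup X''$. This does not affect consistency.

**Lemma 2.** *If $\mathcal D$ has a projecting $(\ell,k)$-strategy into a model of $\mathcal O$, then $\mathcal D$ itself satisfies all TGDs and EGDs that are implied by $\mathcal O^*$ and have a body of treewidth $(\ell,k)$.*

*Proof.* The model gives two models of $\mathcal O^*$ with the same $\Sigma$-reduct. Outside $\Sigma$, one uses only the names $X'$ and the other only the names $X''$. A match $g$ of a body in $\mathcal D$ lifts, bag by bag, to a match $\tilde g$ in the reduct with $\pi\circ\tilde g=g$. The head holds for $\tilde g$ in both models, so it is an equality or uses only symbols from $\Sigma$. Applying $\pi$ shows that it holds for $g$. ∎

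## 3 Horn-DL Ontology Relaxing Approximation

Without the universal role, a concept inclusion (CI) can assert that $B$ holds somewhere only by naming a path that leads there. Different models may follow this path in different ways.

**Example 1.** The CI $S\sqsubseteq\exists r.\exists r^-.B\sqcup(B\sqcap\exists r.\top)$ implies $S\sqsubseteq\exists r.\exists r^-.B$. Under the first disjunct, the path may move to a new element. Under the second, it returns to its start.

We use this effect to synchronize the control and the counters of a machine.

**Theorem 1.**

1. *There is an OMQ in $(\mathcal{ALCI},\mathrm{CQ})$ whose $\mathcal L$-approximation is undecidable whenever $\mathcal L$ contains $\mathcal{ELI}$ and its sentences are preserved under direct products and under restriction to a connected component. This includes $\mathcal{ELI}_\bot$ and Horn-$\mathcal{SHIQ}$.*
2. *There is an OMQ in $(\mathcal{SHI},\mathrm{CQ})$ whose $\mathcal L$-approximation is undecidable whenever $\mathcal L$ contains $\mathcal{ELI}$, role inclusions, and transitivity assertions, and is contained in Horn-$\mathcal{SHIQ}$ extended with $\exists u.C$.*

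*Proof.* For $i\in\{1,2\}$, take role names $\Gamma_i=\{z_i,t_i^0,t_i^1,e_i^0,e_i^1\}$. Let $\Gamma=\{s\}\cup\Gamma_1\cup\Gamma_2$, $\Sigma=\Gamma\cup\{S,H\}$, and $q=\exists x\,B(x)$. The ontology $\mathcal O$ has the following CIs, for $r\in\Gamma$, $i\in\{1,2\}$, and $j\in\{0,1\}$:
$$S\sqsubseteq X\sqcup\exists s.(N_1^0\sqcap\exists z_1.\top)\sqcup\exists s.(N_2^0\sqcap\exists z_2.\top),$$
$$\exists r.X\sqsubseteq X,\qquad\exists r^-.X\sqsubseteq X,\qquad X\sqcap H\sqsubseteq B,$$
$$N_i^j\sqsubseteq B\sqcap\exists t_i^j.\top\sqcap\exists e_i^j.\exists(e_i^j)^-.N_i^{1-j}.$$
It also has $N_i^j\sqsubseteq\exists r.\top$ for all $r\in\Gamma_{3-i}$.

*The database.* Let $M$ be a deterministic two-counter machine with initial state $p_0$ and a halting state $p_h$ that has no instruction. Whether $M$ halts from $(p_0,0,0)$ is undecidable (Minsky 1967). An *$r$-link* between $d$ and $d'$ consists of facts $r(d,m)$ and $r(d',m)$ with $m$ fresh. If $d=d'$, we call it an *$r$-loop*.

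The database $\mathcal D$ contains $S(a)$, $s(a,p_0)$, $H(p_h)$, and the following.

- If $M$ goes from $p$ to $p'$ on finding counter $i$ to be zero, there is a $z_i$-link between $p$ and $p'$.
- If $M$ increments counter $i$ from $p$ to $p'$, or decrements it from $p'$ to $p$, then for each $j\in\{0,1\}$ there is a fresh *gate*. It has a $t_i^j$-link to $p$, an $e_i^j$-loop, and a $t_i^{1-j}$-link to $p'$.

We keep only the component of $a$.

*Three models.* Obtain $\mathcal I_0$ from $\mathcal D$ by making $X$ true everywhere and $B$ true wherever $H$ is. For $i\in\{1,2\}$, obtain $\mathcal I_i$ from $\mathcal D$ by adding a *counter* with elements $0,1,2,\dots$ and the fact $s(a,0)$. An element $v$ of parity $j$ satisfies $N_i^j$ and $B$. It has an $e_i^j$-link to $v+1$ and loops for $t_i^j$ and all roles in $\Gamma_{3-i}$. Element $0$ also has a $z_i$-loop.

All three are models of $\mathcal O$. Their product $\mathcal J$ contains $\mathcal D$ on the diagonal. Let $\mathcal J_0$ be the component of $(a,a,a)$.

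*Claim.* $M$ halts iff $\mathcal J_0$ contains an instance of $B$.

Consider a path from $(a,a,a)$ to an instance of $B$. It ends with coordinates 1 and 2 in the counters, which can be entered only through $s$. Hence its last $s$-edge leads to $(p_0,0,0)$. From there, it makes double steps $r\,r^-$ between triples $(c,v_1,v_2)$, with $c$ a state or a gate. For $r\in\Gamma_i$, the other counter stays in place and there are three cases.

- If $r=z_i$, then $v_i=0$ and $c$ may cross a $z_i$-link.
- If $r=t_i^j$, then $v_i$ has parity $j$ and is unchanged, and $c$ may cross a $t_i^j$-link.
- If $r=e_i^j$, then $c$ stays at a gate for $i,j$, and $v_i$ may move within a pair $\{v,v+1\}$ with $v$ of parity $j$.

Read a triple as a configuration, taking a gate for $p,p',i,j$ to be $p$ if $v_i$ has parity $j$, and $p'$ otherwise. Each double step then keeps the configuration or performs one step of $M$, forwards or backwards. As $M$ is deterministic, both directions preserve the property of eventually halting, an argument due to Post (1947). So $M$ halts. Conversely, each step of $M$ is simulated by at most three double steps. This proves the claim.

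*Point 1.* Suppose that $M$ halts, and let $\rho$ be the sequence of roles on the path that simulates its run. Then
$$\mathcal O\models S\sqcap\exists\rho.H\sqsubseteq\exists\rho.B.$$
Indeed, under the first disjunct for $S$, the name $X$ spreads to the instance of $H$. Under the other two, a counter maps homomorphically into the model. The displayed CI applies to $a$, so $q$ holds in the approximation.

If $M$ does not halt, then $\mathcal J_0$ is a model of $\mathcal D$ and of all $\mathcal L$-consequences of $\mathcal O$, and it falsifies $q$.

*Point 2.* Add transitive roles $w_1,w_2$ with $r\sqsubseteq w_j$ and $r^-\sqsubseteq w_j$ for all $r\in\Gamma$. Use the query
$$q'(x)=\exists y\;w_1(x,y)\wedge w_2(x,y)\wedge B(y).$$
If $M$ halts, the CI above and the role axioms yield the answer $a$.

Otherwise, interpret $w_1,w_2$ as full relations in the three models, and hence in $\mathcal J$. Then $\mathcal J$ satisfies all $\mathcal L$-consequences. Put $\kappa(d)=0$ for $d$ in $\mathcal J_0$ and $\kappa(d)=1$ otherwise. Let $\mathcal J'$ consist of two copies of $\mathcal J$, with elements $(d,i)$ for $i\in\{0,1\}$. Redefine $w_2$ to relate $(d,i)$ and $(d',i')$ iff
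$$i+\kappa(d)\equiv i'+\kappa(d')\pmod2.$$

The projection onto $\mathcal J$ is bijective on the $r$-successors of each element, for every role $r\neq u$. So $\mathcal J'$ satisfies the CIs of $\mathcal J$. It also satisfies the transitivity assertions and role inclusions of $\mathcal J$, except for inclusions between $w_1$ or its inverse and $w_2$ or its inverse. Those are not consequences: take two copies of $\mathcal I_0$ and let only one of the two roles relate elements of different copies.

Thus $\mathcal J'$ satisfies all $\mathcal L$-consequences. From the first copy of $a$, the relation $w_1\cap w_2$ leads only into the first copy of $\mathcal J_0$, so $q'(a)$ fails. ∎

## 4 Functional Roles

A functional role changes the approximation even if it occurs in no CI.

**Example 2.** Let $\mathcal O$ consist of $\top\sqsubseteq R\sqcup G\sqcup B$, the CIs $X\sqcap\exists e.X\sqsubseteq\bot$ for $X\in\{R,G,B\}$, and $\mathrm{func}(f)$. Let $\mathcal D$ be an $e$-graph together with an $f$-path that visits every vertex once. By Lemma 3 below, $\mathcal D$ is consistent at level $(2,3)$ iff the graph is 3-colorable.

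Our main result on functional roles is the following.

**Theorem 2.** *In $(\mathcal{ALCF},\mathrm{AQ})$ and $(\mathcal{ALCIF},\mathrm{AQ})$, the data complexity of ontology relaxing evaluation is*

1. *in PTime at the tree level;*
2. *RE-complete at every level $(1,k)$ with $k\ge3$;*
3. *ExpTime-complete at every level $(\ell,k)$ with $\ell\ge2$.*

*A single OMQ gives all lower bounds. They persist if the target is enlarged by TGDs and EGDs with bodies of treewidth $(\ell,k)$.*

The upper bounds in Points 1 and 3 are proved in the appendix. The lower bounds use the following ontology $\mathcal O_F$. Every element has four *bits*, given by concept names $X_1,\dots,X_4$.

- For each $R\subseteq\{0,1\}^4$, a CI says that the bits of every instance of the concept name $L_R$ form a tuple in $R$.
- For $1\le i,j\le4$, there are CIs $X_i\sqsubseteq\forall e_{ij}.X_j$ and $\neg X_i\sqsubseteq\forall e_{ij}.\neg X_j$.
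- For $\delta\in\{\pm(1,0),\pm(0,1),(1,1)\}$, the role name $f_\delta$ is functional.

The signature $\Sigma$ contains all these symbols except the $X_i$. A *solution* of a set of $\Sigma$-facts is a choice of bits that satisfies the CIs. All strategies that we construct for $\mathcal O_F$ are projecting, so the last sentence of the theorem follows by using $\mathcal O_F^*$ and Lemma 2.

**The levels $(1,k)$.** A *pattern* $P$ assigns a relation $P(v)\subseteq\{0,1\}^4$ to each $v\in\mathbb Z_N^2$. Its *torus* $\mathcal D_P$ has the facts
$$L_{P(v)}(v),\quad f_\delta(v,v+\delta),\quad e_{13}(v,v+(1,0)),\quad e_{24}(v,v+(0,1)).$$
Its *plane* $\mathcal G_P$ is defined in the same way on $\mathbb Z^2$, with $P$ repeated periodically. Passing to a multiple, we assume that $N$ is even and larger than $k$.

Unsolvability of $\mathcal G_P$ is RE-hard, as for periodic satisfiability (Freedman 1998). Indeed, a position can act as a straight or bent wire, a branching, a crossing, a NAND gate, or a test for 1. Given a set of Wang tiles, draw in a square a circuit that reads the code of a color from each side and tests that these colors form a tile. With the codes on opposite sides aligned, $\mathcal G_P$ has a solution iff the tiles tile the plane. The complement of that problem is RE-hard (Berger 1966).

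We show that $\mathcal D_P$ is consistent at level $(1,k)$ iff $\mathcal G_P$ has a solution.

A solution makes $\mathcal G_P$ a model. If $|S|\le k$, then simple cycles in $\mathcal D_P|_S$ are shorter than $N$, so their displacements sum to zero in $\mathbb Z^2$. Hence $\mathcal D_P|_S$ lifts to $\mathcal G_P$, with any prescribed lift of one constant. These lifts form a strategy.

Conversely, take a strategy $\mathcal H$ into a model, and let $Y$ be the set of pairs $(v,d)$ with $v\mapsto d$ in $\mathcal H$. Every extension to $v+\delta$ uses the unique $f_\delta$-successor $d'$ of $d$. So $\tau_\delta(v,d)=(v+\delta,d')$ defines a map on $Y$.

Extensions to pairs of neighbors show that $\tau_{(1,0)}$ and $\tau_{(0,1)}$ have the inverses $\tau_{(-1,0)}$ and $\tau_{(0,-1)}$. Extensions to the two triangles of a unit square show that
$$\tau_{(0,1)}\tau_{(1,0)}=\tau_{(1,1)}=\tau_{(1,0)}\tau_{(0,1)}.$$
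Thus $\mathbb Z^2$ acts on $Y$. The orbit of a pair $((0,0),d)$ gives a homomorphism from $\mathcal G_P$ to the model, and hence a solution. This proves Point 2.

**The levels with $\ell\ge2$.** Now long cycles are visible as well. For a set $F$ of roles, let $\mathrm{cl}(S)$ be the set of constants reachable from $S$ along $F$-edges.

**Lemma 3.** *Let $\ell\ge2$, let $\mathcal H$ be an $(\ell,k)$-strategy from $\mathcal D$ to $\mathcal I$, and let the roles in $F$ be functional in $\mathcal I$. Every $h\in\mathcal H$ with domain $S$ extends uniquely to a homomorphism $h^+:\mathcal D|_{\mathrm{cl}(S)}\to\mathcal I$.*

*Proof.* Take two $F$-paths from constants in $S$, ending in $b$ and $b'$. We claim that the same sequences of roles can be followed from the $h$-images of these constants, and that their ends $d,d'$ give a well-defined member $\{b\mapsto d,\,b'\mapsto d'\}$ of $\mathcal H$.

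Use induction on the total length. Extend the current map to the next constant on one path. Functionality determines its image, and we restrict to the two new ends. The case $b=b'$ shows that $h^+$ is well defined, and the general case shows that it preserves all facts. ∎

Let $f=f_{(1,0)}$ and $F=\{f\}$. A relation on bit strings that is given by a circuit can be written as a database with one constant per input and gate, whose solutions project onto the relation. Add an $f$-path through its constants. We call the result a *block* and the first constant its *head*. By Lemma 3, the image of the head determines a solution of the whole block.

We next need a connection that a value can pass only if all $\ell$ retained constants are spent on it. A *channel* is the graph with ends $0$ and $k+2$ and *inner* vertices $1,\dots,k+1$. Its edges are $\{0,1\}$, $\{k+1,k+2\}$, and all pairs of inner vertices $i,j$ with $0<|i-j|\le\ell$.

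A *flow* labels the edges with elements of $\mathbb Z_2^m$. Its *end values* are the labels at the two ends. A *defect* is an inner vertex whose incident labels have a nonzero sum.

**Lemma 4.** *Let $S_0\subseteq S$ be sets of inner vertices with $|S_0|\le\ell$ and $|S|\le k$.*

1. *A flow without defects has equal end values. Any two end values are realized by a flow with at most one defect, lying outside $S$.*
2. *Let $\lambda$ have at most one defect, lying outside $S_0$. Some flow agrees with $\lambda$ on the edges at $S_0$ and either (a) has the end values of $\lambda$ and at most one defect, lying outside $S$, or (b) has no defect and shares an end value with $\lambda$. Case (b) is needed only if $|S_0|=\ell$.*

*Proof.* The sums at the inner vertices add up to the sum of the end values. To realize given end values, choose an inner $j\notin S$. Put one value on the path $0,\dots,j$, the other on $j,\dots,k+2$, and zero elsewhere.

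For Point 2, assume that there is a defect. Adding its sum to all edges of a path moves it along that path. If the inner vertices outside $S_0$ are connected, move it out of $S$. Otherwise $S_0$ consists of $\ell$ consecutive vertices, and we move the defect to the end on its own side. ∎

To put a channel between two $m$-bit arguments of distinct blocks, we add a block for each inner vertex. It has one argument per incident edge and requires their sum to be zero. Arguments for the same edge are equated bitwise by facts $e_{ij}$.

Given a strategy into a model and an image of the first head, we can *sweep* the channel: repeatedly keep the last $\ell$ heads and extend to the next one. Blocks joined by an edge occur together in some step. By Lemma 3, we obtain a flow without defects. So the last head receives an image under which its argument has the value that we started with.

Now take an alternating polynomial space machine for an ExpTime-complete problem (Chandra, Kozen, and Stockmeyer 1981). Assume binary branching and a clock that makes it terminate from every configuration. Let $x_0$ be the initial configuration for the input. Define a relation $R$ on $m$-bit codes of configurations that contains

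- $(x,y,y)$ if $x$ is existential and $y$ is a successor;
- $(x,y,z)$ and $(x,z,y)$ if $x$ is universal with successors $y,z$;
- $(x,x_0,x_0)$ if $x$ is halting and accepting.

The database $\mathcal D$ has two blocks $M_0,M_1$ for $R$. For each $i$, it has channels from the second and from the third argument of $M_i$ to the first argument of $M_{1-i}$. We show that $\mathcal D$ is consistent at level $(\ell,k)$ iff the machine accepts.

Given a strategy, let $Y$ be the set of values that the first argument of $M_0$ or $M_1$ takes under some $h^+$. Sweeping shows that every $x\in Y$ has $y,z\in Y$ with $(x,y,z)\in R$. By induction on the clock, all members of $Y$ lead to acceptance. As $Y$ is nonempty, it contains a halting configuration and hence $x_0$.

Conversely, the triples of an accepting computation tree form a set $R_0\subseteq R$ whose three projections coincide. Let $\mathcal I$ contain one copy of each block for each of its solutions, with the bits of that solution. A fact $e_{ij}$ between two blocks is copied whenever the two bits agree. This is a model of $\mathcal O_F$.

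A *state* consists of

- solutions of $M_0$ and $M_1$ with arguments in $R_0$;
- for each channel, a flow with the corresponding end values and at most one defect;
- for each inner block that is not a defect, a solution that agrees with the flow.

A state maps $\mathcal D$, without its defective blocks, homomorphically to $\mathcal I$. Let $\mathcal H$ consist of the restrictions of these maps to at most $k$ constants.

To extend a member from $S_0$ to $S$, apply Lemma 4(2) in each channel to the blocks that these sets meet. If case (a) always applies, keep the solutions of $M_0$, $M_1$, and the blocks met by $S_0$, and adapt the others.

If case (b) is needed, then $S_0$ lies entirely in the inner blocks of one channel. Its new end value belongs to all projections of $R_0$. So we can choose new solutions of $M_0$ and $M_1$ that match it, and new flows in the other channels by Lemma 4(1). In both cases, the new state agrees with the old one on $S_0$ and has no defect that meets $S$. Thus $\mathcal H$ is a strategy, which proves the lower bound in Point 3.

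## 5 Number Restrictions

With number restrictions, a model can choose where a role is functional. This defeats both upper bounds of the previous section.

**Theorem 3.** *Let $\mathcal L$ be a DL between $\mathcal{ALCQ}$ and $\mathcal{SHIQ}$. In $(\mathcal L,\mathrm{AQ})$, the data complexity of ontology relaxing evaluation is*

1. *ExpTime-complete at the tree level;*
2. *RE-complete at every level $(\ell,k)$ with $k\ge3$.*

*The lower bound in Point 2 persists for the enlarged targets of Theorem 2.*

*Proof of Point 1.* For the upper bound, take a fresh concept name $P_b$ for each constant $b$. Add $P_b\sqsubseteq B$ for each fact $B(b)$ and $P_b\sqsubseteq\exists r.P_c$ for each edge $(b,r,c)$. Models are closed under disjoint unions. So by Lemma 1, $a$ is not an approximate answer iff $P_a\sqcap\neg A$ and each $P_b$ are satisfiable. This is decidable in ExpTime (Tobies 2001).

For the lower bound, consider a game given by a nondeterministic automaton over $\{0,1\}^2$ with initial state $p_0$. In each round, Writer chooses a bit $i$ and then her opponent chooses a bit $j$, producing the letter $ij$. Writer wins if no prefix is accepted.

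Deciding the winner is ExpTime-hard. Writer spells out the configurations of a clocked alternating polynomial space machine and repeats an accepting one forever. Designated bits of the opponent select the universal moves. An automaton of polynomial size detects local errors and rejecting configurations.

The ontology consists of the following CIs, for $i,j\in\{0,1\}$:
$$\top\sqsubseteq\forall s_1.Y\sqcup\forall s_2.Y,\qquad Y\sqsubseteq\neg E\sqcap(\le1\,r_{ij}),$$
$$Y\sqsubseteq(\forall r_{00}.Y\sqcap\forall r_{01}.Y)\sqcup(\forall r_{10}.Y\sqcap\forall r_{11}.Y).$$
The database has two disjoint copies of the automaton, with transitions as facts $r_{ij}$ and final states marked by $E$. A further constant $a$ has an $s_c$-edge to the initial state of copy $c$.

Given a simulation into a model, one of the initial states is related to an instance of $Y$. Writer maintains an instance of $Y$ that is related to all states reached so far, as long as there are any. She chooses $i$ as the last CI indicates. The unique $r_{ij}$-successor is then related to all states reached next. So she never reaches a final state.

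Conversely, suppose that Writer wins. Extend each copy of the automaton by all nonempty sets $P$ of its states, with the transitions of the subset construction. For each transition from $p$ to $p'$, add the same transition from $p$ to every $P\ni p'$. Put $P$ in $E$ if it contains a final state, and in $Y$ if Writer wins from it. Relate each state to itself and to all sets that contain it.

Finally, relate $a$ to new elements $(d_1,d_2)$ with $s_c$-successor $d_c$. Here $d_c$ ranges over the elements related to the initial state of copy $c$, and at least one $d_c$ must be $\{p_0\}$. The result is a model and a simulation into it. ∎

*Proof of Point 2.* By Theorem 2, we may assume $\ell\ge2$. We again reduce from patterns, but must now hide the cycles around the torus. We provide eight grids and let each cell choose one of them. Channels pass this choice on to the neighbors.

Call $\omega\in\{0,1\}^3$ an *option*. Let $C_\omega$ be the conjunction of a new concept name $K$ with the condition that the first three bits are $\omega$. Extend $\mathcal O_F$ by the following CIs, for all $\omega$ and $\delta\in\{0,1\}^2$, and add the new symbols to $\Sigma$:
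$$\top\sqsubseteq(\le1\,g_1^\omega)\sqcap(\le1\,g_2^\omega)\sqcap(\le1\,b^\omega.C_\omega),\qquad C_\omega\sqsubseteq(\le1\,p_\delta^\omega),$$
$$C_\omega\sqsubseteq(\exists p_{00}^\omega.X_1\leftrightarrow\exists p_{10}^\omega.X_3)\sqcap(\exists p_{00}^\omega.X_2\leftrightarrow\exists p_{01}^\omega.X_4).$$

For a pattern $P$, the database has *cells* $c_v$ and *points* $x_v^\omega$, for $v\in\mathbb Z_N^2$, with the facts
$$K(c_v),\quad L_{P(v)}(x_v^\omega),\quad p_\delta^\omega(c_v,x_{v+\delta}^\omega),\quad b^\omega(x_v^\omega,c_v).$$
We regard a cell as a block whose argument is its option, and join horizontally and vertically adjacent cells by channels. Two such cells share two $\omega$-points for each $\omega$. Every inner head of their channel has a $g_1^\omega$-edge to the first and a $g_2^\omega$-edge to the second. We show that the database is consistent iff $\mathcal G_P$ has a solution.

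*From a strategy to a solution.* Let $\omega$ be the option of some image of $c_{(0,0)}$. Let $Y$ consist of the pairs $(v,d)$ with $c_v\mapsto d$ in the strategy and $d$ in $C_\omega$. Such a $d$ has a unique $p_\delta^\omega$-successor $d_\delta$. Moreover, $d_{00}$ satisfies $L_{P(v)}$ and has $d$ as a $b^\omega$-successor. Hence $d_{00}$ determines $d$.

Sweeping the channel to the east gives a pair $(v+(1,0),d')\in Y$. The map on any two consecutive heads extends to either shared $\omega$-point, so their unique successors for that point coincide. Thus $d'_{00}=d_{10}$ and $d'_{01}=d_{11}$. Sweeping north gives $d''$ with $d''_{00}=d_{01}$ and $d''_{10}=d_{11}$.

These two operations on $Y$ are therefore well defined. They commute, because in either order the resulting element has $p_{00}^\omega$-successor $d_{11}$. Iterating them and reading the bits of the elements $d_{00}$ solves $\mathcal G_P$ on $\mathbb N^2$. Periodicity and compactness give a solution on $\mathbb Z^2$.

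*From a solution to a strategy.* We build a model from the following parts.

- For $v\in\mathbb Z^2$, there are points $x_v^\omega$ with the label and bits of $v$ in the solved plane. These are the *lifts* of the database point with the same $\omega$ and congruent index.
- For $v\in\mathbb Z^2$, there are cells $c_v^\omega$ in $C_\omega$. The $p_\delta^\omega$-edge of $c_v^\omega$ leads to $x_{v+\delta}^\omega$. For $\omega'\neq\omega$, its $p_\delta^{\omega'}$-edges lead to all lifts of the corresponding point. Each $b^\omega$ is the converse of $p_{00}^\omega$.
- Each inner block has a copy for every solution and every choice of lifts of its sixteen points. The edges $g_i^\omega$ lead to these lifts.

Facts $e_{ij}$ between blocks are copied whenever the bits agree. All CIs hold.

A *state* chooses an option for each cell and a lift for each point, such that the four $\omega$-corners of every cell with option $\omega$ are lifted to a unit square. It also chooses flows and inner solutions as in Section 4, with the options as end values. States exist: assign four options according to the parities of the coordinates, so that cells with the same option have no common corner.

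As before, a state gives a homomorphism outside its defective blocks, and we take all restrictions to at most $k$ constants. When extending from $S_0$ to $S$, case (a) of Lemma 4 changes no option or lift.

In case (b), $S_0$ lies inside one channel. Its new end value $\omega$ was the option of one of its two cells, so their shared $\omega$-points are lifted to neighbors. Keep the lifts of all sixteen shared points. Give both cells the option $\omega$ and lift their $\omega$-corners to two adjacent squares.

Assign four other options to the remaining cells by parity. Each of these cells has at most one shared point among the corners for its option, and those with the same option have no common corner. So their corners can be lifted too. Lemma 4(1) supplies the other flows. We thus have a strategy, and it is projecting. ∎

## 6 Covering an Approximation

An algorithm *covers* a level for $Q$ if it returns all approximate answers of that level and only true answers. This is all that the completeness guarantee asks for.

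**Theorem 4.**

1. *For every OMQ in $(\mathcal{ALCQI},\mathrm{AQ})$, the tree level can be covered in polynomial time.*
2. *For some OMQ in $(\mathcal{ALCF},\mathrm{AQ})$, covering any level $(\ell,k)$ with $k\ge3$ is coNP-hard.*
3. *For some OMQ with an AQ and an $\mathcal{ALCF}$-ontology extended by one nominal, covering the tree level is coNP-hard.*

*Proof.* For Point 1, a *type* is the set of relevant concepts satisfied by some element of a model of $\mathcal O$. The relevant concepts are $A$, the concept names in $\Sigma$, and the subconcepts of $\mathcal O$.

A *star at* $b$ consists of a type $t$ that contains the concept names of $b$, and a type for every edge at $b$. We require that, in some model, an element of type $t$ has for each role $r$ distinct $r$-successors of the types given to the $r$-edges.

Maintain a set of pairs of types for each edge, initially all pairs. A star is *alive* if all pairs that it uses are still present. If no alive star at $b$ uses $(t,t')$ on an edge at $b$, remove this pair, and remove $(t',t)$ from the reverse edge. At the end, return $a$ unless every constant has an alive star and $a$ has one with $A\notin t$.

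Being a star depends only on how many edges have each role and type, counted up to one more than the largest number in $\mathcal O$. Beyond that threshold, subtrees of a tree model can be duplicated. So each test takes polynomial time by dynamic programming over the edges at $b$.

The stars of a model of $\mathcal D$ and $\mathcal O$ stay alive, so only true answers are returned. If $a$ is not returned, label the reduced unravelings at $a$ and in the other components from the root down with matching alive stars. Start at $a$ with a star that omits $A$.

At each element, attach a tree model that witnesses its star, without the subtrees that stand for its edges. Every element now has as many successors of each role and type as in a model. By induction on concepts, it realizes its type. The copy relation is a simulation, so $a$ is not an approximate answer by Lemma 1.

For Point 2, use the OMQ of Theorem 2. Draw a given circuit, with a test that its output is 1, in a square. Form the database as for $\mathcal D_P$, but without wrapping around. If the circuit is satisfiable, the database has a model and there is no true answer. If the database is consistent at level $(1,3)$, then the maps $\tau_{(1,0)}$ and $\tau_{(0,1)}$ commute on every unit square and yield a solution. So for an unsatisfiable circuit, every constant is an approximate answer at every level with $k\ge3$.

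For Point 3, add $Z\sqsubseteq\{o\}$ to the ontology of Example 2. Start the $f$-path at $o$ and add the fact $Z(o)$. By induction along the path, a simulation into a model relates each vertex to exactly one element, so it is a homomorphism. Hence the approximate and the true answers coincide, and they are nonempty iff the graph is not 3-colorable. ∎

## 7 Database Relaxing Approximation

For a Boolean OMQ, tree-database and $\ell,k$-database relaxing approximation evaluate the original OMQ on the tree unraveling and the $(\ell,k)$-unraveling of the database. Exact evaluation in $(\mathcal{ALC},\mathrm{CQ})$ is ExpTime-complete in combined complexity (Lutz 2008). The approximations are harder.

**Theorem 5.** *In $(\mathcal{ALC},\mathrm{CQ})$, tree-database relaxing evaluation is 2ExpTime-complete in combined complexity. So is $\ell,k$-database relaxing evaluation, for all fixed $1\le\ell<k$.*

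*Proof.* The upper bounds are due to HLSW. It is 2ExpTime-hard to decide whether a Boolean CQ $q$ holds in all models of an $\mathcal{ALCI}$-ontology $\mathcal O$ in which a concept name $A_0$ is nonempty, even with a single role name $r$ (Lutz 2008). We may assume that each CI is role-free or has the form $A\sqsubseteq\forall R.B$ or $A\sqsubseteq\exists R.B$, with $R\in\{r,r^-\}$. Let $w$ be the number of existential CIs and $n=k(2w+4)$.

The database has *nodes* $0,\dots,n$ and *arcs* $ij$ for $i\neq j$. Its facts are $r(i,ij)$, $r(ij,j)$, and $N_c(c)$ for each constant $c$. Write $ij_R$ for $ij$ if $R=r$, and for $ji$ otherwise.

The ontology $\mathcal O'$ contains $N_0\sqsubseteq X\sqcap A_0$ and the role-free CIs with $X$ conjoined on the left. A universal CI becomes $A\sqsubseteq\forall R.(E\to\forall R.B)$. An existential CI becomes, for each node $i$,
$$X\sqcap A\sqcap N_i\sqsubseteq\bigsqcup_{j\neq i}\forall R.\big(N_{ij_R}\to(E\sqcap\forall R.(X\sqcap B))\big).$$
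Concepts $\forall r^-.C$ occur only positively. Replacing each by a fresh name $Y$ with $\exists r.Y\sqsubseteq C$ gives an $\mathcal{ALC}$-ontology with the same answers. Obtain $q'$ from $q$ by adding $X(x)$ for each variable $x$ and then replacing each atom $r(x,y)$ by $r(x,z)\wedge E(z)\wedge r(z,y)$, with $z$ fresh.

Suppose that $q'$ fails in a model of $\mathcal O'$ and the tree unraveling. Take the copies of nodes that satisfy $X$, and connect two of them if an $r$-path through one instance of $E$ does. This is a model of $\mathcal O$ in which $A_0$ is nonempty and $q$ fails.

Conversely, let $\mathcal I$ be such a model, with $d_0\in A_0^{\mathcal I}$. We refute $q'$ on the $(\ell,k)$-unraveling. Since the tree unraveling maps into it, this proves both lower bounds.

A *plan* consists of a partial map $g$ from nodes to $\mathcal I$ with $g(0)=d_0$, and some arcs $ij$ with $(g(i),g(j))\in r^{\mathcal I}$. These arcs and the nodes in the domain of $g$ are *active*. An active node $i$ is *served* if, for each CI $A\sqsubseteq\exists R.B$ with $g(i)\in A^{\mathcal I}$, a witness $j$ is designated such that $ij_R$ is active and $g(j)\in B^{\mathcal I}$.

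The *record* of a constant says whether it is active. For an active arc, it also gives the values of its endpoints. For a served node, it gives its value, its witnesses with their arcs, and their values.

From the root down, we give each bag a plan that serves its active nodes and preserves the records of the constants shared with the parent. First keep only node $0$ and what these records require. Then serve the remaining active nodes of the bag. As witnesses, use distinct inactive nodes that are neither in the bag nor endpoints of its arcs. This changes no shared record and needs at most $1+k(w+2)+2k+kw=n+1$ nodes.

Label each active node copy with $X$ and the concept names of its value, and each active arc copy with $E$. Adjacent copies share a bag, so their records come from one plan. Hence all neighbors of an active arc copy are active, with the recorded values. Likewise, all copies of a witness arc adjacent to the node copy that designates it are active, with the designated values.

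So $\mathcal O'$ holds. The values would turn a match of $q'$ into a match of $q$ in $\mathcal I$, so there is none. ∎

## 8 Conclusion

Figure 1 summarizes the results for AQs. Tractability of ontology relaxing approximation does not follow from the tractability of each implied Horn ontology. With counting, its guarantee can be kept in polynomial time for tree-shaped rules. Unless PTime $=$ NP, it cannot be kept for rules that contain triangles.

| | tree level | $(1,k)$, $k\ge3$ | $(\ell,k)$, $\ell\ge2$ |
|---|---|---|---|
| $\mathcal{ALC}$, $\mathcal{ALCI}$ (HLSW) | in PTime | in PTime | in PTime |
| $\mathcal{ALCF}$, $\mathcal{ALCIF}$ | in PTime | RE-complete† | ExpTime-complete† |
| $\mathcal{ALCQ}$, $\mathcal{ALCQI}$ | ExpTime-complete | RE-complete† | RE-complete† |

*Figure 1: Data complexity of ontology relaxing evaluation for AQs. Covering is coNP-hard in the cases marked † and possible in polynomial time in all others.*

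We have not treated the TGD level $(1,2)$, which adds loops and parallel edges to the tree level, nor the exact complexity with nominals. Our upper bounds for DLs with counting are for AQs only. We also leave open whether Point 1 of Theorem 1 holds for $\mathcal{ALC}$.

## A Proofs for Section 4

We prove the upper bounds in Points 1 and 3 of Theorem 2. Fix $Q=(\mathcal O,\Sigma,A(x))$ with $\mathcal O$ in $\mathcal{ALCIF}$, and let $F$ be the set of roles declared functional. We first make the database satisfy these declarations.

**Lemma 5.** *Let $f(c,b),f(c,b')\in\mathcal D$ with $f\in F$. Identifying $b$ and $b'$ does not change whether a constant is an approximate answer, at the tree level or at a level with $\ell\ge2$.*

*Proof.* We use Lemma 1. Simulations and strategies from the quotient pull back to $\mathcal D$. Conversely, a simulation that relates $b$ to $d$ relates $c$ to an $f$-predecessor of $d$, and hence $b'$ to $d$. By symmetry, it passes to the quotient.

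For a strategy $\mathcal H$, suppose that $\{b\mapsto d,\,x\mapsto d'\}\in\mathcal H$, for any constant $x$. Extend to $c$, restrict to $\{c,x\}$, and extend to $b'$. By functionality, $\{b'\mapsto d,\,x\mapsto d'\}$ is a well-defined member of $\mathcal H$. The same holds with $b$ and $b'$ exchanged.

Apply this to each argument of a fact in turn. It follows that the members of $\mathcal H$ preserve all facts obtained by exchanging occurrences of $b$ and $b'$. So the members whose domain avoids $b'$ form a strategy from the quotient. ∎

We may thus assume that the roles in $F$ are functional in $\mathcal D$. Types are defined as in Section 6. A triple $(t,r,t')$ is *admissible* if some model of $\mathcal O$ has an $r$-edge from type $t$ to type $t'$. A *typing* of a set of facts assigns types that respect its concept facts and make all edges admissible.

If the roles in $F$ are functional in a possibly infinite set of facts, then every typing extends to a model. For each element and each $\exists r.C$ in its type, add a fresh $r$-successor with an admissible type that contains $C$, and repeat. Skip this step if $r\in F$ and an $r$-successor exists, since admissibility then puts $C$ in its type. By induction on concepts, all elements realize their types.

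*The tree level.* Start with all pairs $(b,t)$ such that $t$ contains the concept names of $b$. Delete $(b,t)$ if some edge $(b,r,c)$ has no remaining $(c,t')$ with $(t,r,t')$ admissible. This takes polynomial time. We claim that $a$ is not an approximate answer iff every constant keeps a type and $a$ keeps one without $A$.

The pairs arising from a simulation into a model are never deleted. Conversely, the remaining pairs give a typing of the reduced unravelings at $a$ and in the other components. The roles in $F$ are functional there, so the typing extends to a model. The copy relation is the required simulation.

*The levels with $\ell\ge2$.* Start with all pairs $(S,\tau)$ such that $|S|\le k$ and $\tau$ is a typing of $\mathcal D|_{\mathrm{cl}(S)}$ with domain $\mathrm{cl}(S)$. Delete $(S,\tau)$ if there are $S_0\subseteq S$ and $S'\supseteq S_0$, with $|S_0|\le\ell$ and $|S'|\le k$, such that no remaining $(S',\tau')$ agrees with $\tau$ on $\mathrm{cl}(S_0)$. This takes exponential time. We claim that $a$ is not an approximate answer iff some $(\{a\},\tau)$ with $A\notin\tau(a)$ remains.

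Given a strategy, the typings induced by the maps $h^+$ of Lemma 3 are never deleted. Conversely, start from such a remaining pair and build a tree of typed copies of the databases $\mathcal D|_{\mathrm{cl}(S)}$. For every $S_0$ and $S'$ as above, attach a child for a remaining $(S',\tau')$, glued along $\mathrm{cl}(S_0)$.

Whenever an element is shared by two copies, so are its $F$-successors. Hence the roles in $F$ are functional in the result, and its typing extends to a model. The maps from the sets $S$ to their copies, together with their restrictions, form the strategy required by Lemma 1. ∎
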